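# Approximation Guarantees for Largest Fit and Average Fit in Borda Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Largest Fit and Average Fit are greedy methods that look for a small coalition of unweighted voters able to manipulate the Borda rule. We ask how many manipulators they waste, and on which electorates. We prove that, as the number of candidates and the size of the optimal coalition both grow, the worst-case ratio of Largest Fit tends to an explicit constant $\rho=1.1132\ldots$. Unanimous electorates attain this limit. Average Fit, in contrast, never uses more than one extra manipulator. It can lose to the older Reverse method, although it never did so in the original experiments. Finally, for any fixed number of candidates, Average Fit is exactly optimal with probability tending to one in large uniform or urn elections.

## Introduction

How many additional voters does it take to make a given candidate win a Borda election? Deciding whether two are enough is NP-hard (Davies et al. 2011; Betzler, Niedermeier, and Woeginger 2011). The greedy method Reverse comes within one voter of the optimum (Zuckerman, Procaccia, and Rosenschein 2009), but it often needs that extra voter.

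Davies et al. (2010; 2011) introduced two alternatives drawn from bin packing, Largest Fit and Average Fit. In their experiments, Reverse was optimal on about three quarters of the elections and Average Fit on about 99%. Largest Fit was optimal on 83% of uniform elections, but on only 42% when votes were correlated.

To our knowledge, neither method has an approximation guarantee (see also Keller, Hassidim, and Hazon 2017). For Largest Fit, Davies et al. gave a lower bound of $19/18$ on the asymptotic ratio. For Average Fit, Davies et al. (2010) left two questions. Does it have a guarantee like that of Reverse? Is it always at least as good as Reverse?

Our starting point is a question that does not seem to have been asked: which electorate is worst for Largest Fit, and how bad is it? We show that success is certified by a system of convex inequalities. Convexity lets us transfer one certificate to every election. With $m$ candidates and an optimum of $\mathrm{OPT}$, Largest Fit uses at most $\rho\frac{m}{m-1}\mathrm{OPT}+4$ manipulators, where $\rho=1.1132\ldots$. Unanimous electorates with many candidates show that $\rho$ cannot be lowered.

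We then answer both questions about Average Fit. It uses at most $\mathrm{OPT}+1$ manipulators on every election, and Reverse beats it on an election with three votes. We also show that, for fixed $m$, it is optimal on almost all large uniform or urn elections. All our results hold however the methods break ties.

## Background

There are $m=M+1\ge2$ candidates: the preferred candidate $d$ and rivals $1,\ldots,M$. A vote gives $m-k$ points to the candidate in position $k$. Votes are unweighted, and ties in the election go to $d$. Let $s(j)$ be the score of $j$ from the non-manipulators, with $s(1)\ge\cdots\ge s(M)$.

We may assume that all $n$ manipulators rank $d$ first. Rival $j$ can then receive at most
$$g(j)=s(d)+nM-s(j)$$
further points. This is the *gap* of $j$.

Give each rival a column of $n$ cells. A manipulation exists iff $n$ copies of each of $0,\ldots,M-1$ can be placed in these cells so that every column $j$ sums to at most $g(j)$ (Davies et al. 2011, Theorem 2). While the columns are being filled, we write $r_j$ for the number of empty cells in column $j$ and $G_j$ for its remaining gap. The *average* of a non-full column is $G_j/r_j$.

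* **Largest Fit** repeatedly puts the largest unassigned score in a non-full column of largest remaining gap. It fails if a remaining gap is ever negative.
* **Average Fit** repeatedly picks a non-full column $j$ of largest average and gives it the largest unassigned score that is at most $G_j$. It fails if there is no such score.

Let $\mathrm{LF}$ and $\mathrm{AF}$ be the least $n$ for which the two methods succeed, and $\mathrm{OPT}$ the least $n$ for which a manipulation exists. All three are $0$ if $d$ already wins.

Any $k$ columns receive at least $nk(k-1)/2$ points. Hence a manipulation requires, for $1\le k\le M$,
$$\sigma_k:=\sum_{j\le k}g(j)-\frac{nk(k-1)}2\ \ge\ 0 .$$
We can write $\sigma_k=\kappa_k(n-n_k)$, where
$$\kappa_k=k\Big(M-\frac{k-1}2\Big),\qquad n_k=\frac1{\kappa_k}\sum_{j\le k}\big(s(j)-s(d)\big).$$
Thus $\mathrm{OPT}\ge n^*:=\max_k n_k$. These standard inequalities are not sufficient in general. For instance, one manipulator cannot meet the gaps $\langle1,1,1\rangle$.

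## Timetables

Once Largest Fit starts on a column, it returns to that column roughly once per round until it is full. This suggests describing a run by the time at which each column starts. We now turn this intuition into certificates of success and failure.

Fix $n\ge1$. A *timetable* is any real vector $(u_1,\ldots,u_M)$. Write $[x]=\min(1,\max(0,x))$ and define
$$F(t)=\sum_{i=1}^M\Big[1+\frac{u_i-t}{n}\Big],\qquad L(t)=\int_t^\infty F(t')\,dt'.$$
The function $F$ is continuous and non-increasing, with values in $[0,M]$. Integrating gives
$$L(t)=n\sum_{i=1}^M\Phi\Big(\frac{u_i-t}{n}\Big),\qquad
\Phi(x)=\begin{cases}0&x\le-1,\\ (1+x)^2/2&-1\le x\le0,\\ x+1/2&x\ge0.\end{cases}$$
Note that $\Phi$ is convex, non-decreasing and 1-Lipschitz.

In the next two proofs, $a_i=n-r_i$ is the number of entries in column $i$ and $R=\sum_i r_i$. The next score that Largest Fit assigns is $\lceil R/n\rceil-1$.

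**Lemma 1.** *If some timetable satisfies $g(j)\ge L(u_j)+M$ for all $j$, then Largest Fit succeeds.*

**Proof:** We show by induction on the steps that $G_i\ge L(u_i+a_i-1)$ for all $i$. This suffices as $L\ge0$. It holds initially because $F\le M$.

Suppose column $j$ is chosen. Since $a_j<n$, we have $G_j\ge L(u_j+a_j-1)>0$. The function $L$ is continuous, unbounded above, and strictly decreasing where positive. So $G_j=L(\tau)$ for a unique $\tau$.

Every non-full column $i$ has $L(u_i+a_i-1)\le G_i\le L(\tau)$, and hence $\tau+1\le u_i+a_i$. Therefore
$$\frac{r_i}{n}\le\Big[1+\frac{u_i-\tau-1}{n}\Big].$$
This also holds for full columns. Summing gives $R/n\le F(\tau+1)$. The assigned score is thus at most $F(\tau+1)\le L(\tau)-L(\tau+1)$. The new remaining gap is at least $L(\tau+1)\ge L(u_j+a_j)$, as required. □

**Lemma 2.** *Given a timetable, let $T=n+\max_i u_i$. If $g(j)\le L(u_j)-(T-u_j)-M-1$ for all $j$, then Largest Fit fails.*

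**Proof:** Let
$$K(t)=-1+\int_t^\infty\max\big(0,F(t'+1)-1\big)\,dt'.$$
This function is continuous and non-increasing. It is strictly decreasing where it exceeds $-1$, and $K(T)=-1$. Moreover,
$$K(u_j)\ge L(u_j+1)-(T-u_j)-1\ge g(j).$$

Suppose Largest Fit succeeds, so that no remaining gap is ever negative. We show by induction that $G_i\le K(u_i+a_i)$ for all $i$. When column $j$ is chosen, write $G_j=K(\tau)$, where $\tau\ge u_j+a_j$.

The largest remaining gap of a non-full column never increases. So each non-empty column $i$ had remaining gap at least $K(\tau)$ just before its latest entry. It follows that $K(u_i+a_i-1)\ge K(\tau)$, and hence $u_i+a_i\le\tau+1$. Therefore
$$\frac{r_i}{n}\ge\Big[1+\frac{u_i-\tau-1}{n}\Big].$$
This also holds for empty columns, so $R/n\ge F(\tau+1)$. The assigned score is thus at least $\max(0,F(\tau+1)-1)\ge K(\tau)-K(\tau+1)$. The new remaining gap is at most $K(\tau+1)\le K(u_j+a_j+1)$, which completes the induction.

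A column with the largest $u_j$ therefore ends with $G_j\le K(T)=-1$, a contradiction. □

## Largest Fit

Lemma 4 in the Appendix defines the constant $\rho=1.1132\ldots$. Let $\theta=1/\rho$. The same lemma provides a continuous decreasing function $Q$ on $[0,1]$ such that, for all $x\in[0,1]$,
$$\int_0^1\Phi\big(Q(x')-Q(x)\big)\,dx'=1-\theta+\theta x, \tag{1}$$
$$\int_0^1Q(x')\,dx'=\tfrac12,\qquad 0\le Q(x)\le\tfrac54(1-x). \tag{2}$$
We obtain a timetable for any election by averaging $Q$ over an optimal manipulation.

**Theorem 1.** *On every election with $m$ candidates,*
$$\mathrm{LF}\le\rho\,\frac{m}{m-1}\,\mathrm{OPT}+4 .$$

**Proof:** Let $N=\mathrm{OPT}$, which we may assume is positive. Fix an optimal manipulation and let $c_j$ be the sum of its column $j$. Put
$$n=\big\lceil\rho\,(N+N/M+2)\big\rceil,\qquad e=\theta n-N .$$
Then $n$ is within the claimed bound, and $eM-N\ge2M$. With $n$ manipulators, the gaps satisfy $g(j)\ge c_j+(n-N)M$.

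Define a random variable $X_j\in[0,1]$ as follows. With probability $N/(N+e)$, pick a uniformly random entry $v$ of column $j$ of the optimal manipulation, and take $X_j$ uniform on $[v/M,(v+1)/M]$. Otherwise take $X_j$ uniform on $[0,1]$.

Each score occurs $N$ times in the manipulation. Hence the average of the distributions of $X_1,\ldots,X_M$ is uniform on $[0,1]$. Also,
$$\theta nM\,\mathbb E X_j=c_j+N/2+eM/2 .$$

Let $u_j=n\,\mathbb E\,Q(X_j)$, and let $X_i'$ be a copy of $X_i$ independent of $X_j$. By Jensen's inequality and (1),
$$\begin{aligned}
L(u_j)&\le n\sum_i\mathbb E\,\Phi\big(Q(X_i')-Q(X_j)\big)\\
&=nM(1-\theta)+\theta nM\,\mathbb E X_j\\
&=(n-N)M+c_j-\frac{eM-N}2\\
&\le g(j)-M .
\end{aligned}$$
By Lemma 1, Largest Fit succeeds with $n$ manipulators. □

A slightly stretched version of $Q$ certifies failure when all the non-manipulators agree.

**Theorem 2.** *Suppose the non-manipulators cast $N$ copies of the vote $1>2>\cdots>M>d$. Then $\mathrm{OPT}=N$ and*
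$$\mathrm{LF}>\frac{N-4}{1/\rho+7/M}.$$

**Proof:** The gaps are $g(j)=nM-N(M-j+1)$. If $n<N$ then $g(1)<0$, whilst $N$ reversed votes tie all the candidates. Hence $\mathrm{OPT}=N$.

We must show that Largest Fit fails whenever $n(\theta+7/M)+4\le N$. We may assume $n\ge N$, which forces $M\ge2$. Let $\varepsilon=5/M+3/n$. Then
$$n\big(\theta+\tfrac54\varepsilon\big)\le N\le n .$$
In particular, $\frac54\varepsilon\le1-\theta<\frac14$.

Put $x_j=(j-1)/M$ and $u_j=n(1+\varepsilon)Q(x_j)$. By (2), $0\le u_j\le3n/2$, so $T-u_j\le5n/2$.

As $Q$ is decreasing, the sum defining $L(u_j)$ is a left Riemann sum of a non-increasing function. We also have $\Phi((1+\varepsilon)x)\ge\Phi(x)+\varepsilon x$ for every real $x$. Using (1) and (2),
$$\begin{aligned}
L(u_j)&\ge nM\int_0^1\Phi\big((1+\varepsilon)(Q(x)-Q(x_j))\big)\,dx\\
&\ge nM\Big(1-\theta(1-x_j)+\varepsilon\big(\tfrac12-\tfrac54(1-x_j)\big)\Big)\\
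&\ge nM-NM(1-x_j)+\varepsilon nM/2\\
&=g(j)+5n/2+3M/2 .
\end{aligned}$$
Since $3M/2\ge M+1$, Lemma 2 applies. □

Together, the two theorems show that the largest value of $\mathrm{LF}/\mathrm{OPT}$ over elections with $m$ candidates and $\mathrm{OPT}=N\ge1$ is
$$\rho\pm O(1/m+1/N).$$
The unanimous electorate attains it up to this error.

## Average Fit

Call a column *open* if it has at least two empty cells. Call a step *ordinary* if it chooses an open column. We show that ordinary steps preserve a family of inequalities, and that these leave enough room for the last cell of every column.

**Lemma 3.** *Let $n\ge2$. Suppose $M$ columns have integer gaps, and that for each $k$, any $k$ of the gaps sum to at least $(n-1)k(k-1)/2+kM$. Then Average Fit succeeds, and every ordinary step assigns the largest unassigned score.*

**Proof:** Let
$$z_i=\Big\lfloor\frac{M+i-1}{n}\Big\rfloor,\qquad Z(y)=z_1+\cdots+z_y .$$
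We need one property of this sequence. If $i\le i'$, $z_i=q$ and $z_{i'}=p$, then
$$z_i+\cdots+z_{i'-1}\ \ge\ (i'-i)\,\frac{q+p-1}2 . \tag{3}$$
This is clear if $p=q$. Otherwise the terms are at most $n$ copies of $q$, exactly $n$ copies of each of $q+1,\ldots,p-1$, and possibly some copies of $p$. With $n$ copies of $q$ and none of $p$, their mean is $(q+p-1)/2$. Removing copies of $q$ or adding copies of $p$ cannot lower it.

For a set $A$ of open columns, define
$$y(A)=\sum_{i\in A}(r_i-1),\qquad W(A)=\sum_{i\in A}(r_i-1)\frac{G_i}{r_i}.$$
We prove by induction on the steps that each ordinary step assigns the largest unassigned score, that it leaves its column a remaining gap of at least $z_1$, and that
$$W(A)\ge Z(y(A))\quad\text{for every set $A$ of open columns.} \tag{4}$$

*Initial state.* Let $|A|=k$. The sum $Z((n-1)k)$ is obtained by dividing $(n-1)k$ consecutive integers by $n$ and rounding down. A further $k$ integers would complete $k$ periods modulo $n$. So the discarded remainders sum to at least
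$$\frac{kn(n-1)}2-k(n-1)=\frac{k(n-1)(n-2)}2 .$$
Therefore
$$\begin{aligned}
Z((n-1)k)&\le\frac{(n-1)k}{n}\Big(M+\frac{(n-1)k-1}2-\frac{n-2}2\Big)\\
&=\frac{n-1}{n}\Big(kM+\frac{(n-1)k(k-1)}2\Big)\le W(A).
\end{aligned}$$

*The largest score fits at an ordinary step.* Let the chosen column $j$ have $r\ge2$ empty cells, remaining gap $G$ and average $\lambda=G/r$. Let $B$ be the set of all open columns. Put $y=y(B)$ and $p=z_y$.

There have been $(n-1)M-y$ ordinary steps, and each took the largest score then unassigned. So every unassigned score is at most the $(M+y)$th smallest of the original $nM$ scores, which is $p$.

Since $\lambda$ is the largest average, (4) and (3) give
$$y\lambda\ge W(B)\ge Z(y)>y\,\frac{z_1+p-1}2 .$$
In particular $\lambda\ge0$, so $G\ge2\lambda>z_1+p-1$. As $G$ is an integer, $G\ge z_1+p$. Hence the largest unassigned score fits, and it leaves a remaining gap of at least $G-p\ge z_1$.

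*An ordinary step preserves (4).* Only sets containing $j$ are affected. If $r=2$, then $j$ ceases to be open and there is nothing to check. So let $r\ge3$, $j\in A$ and $q=z_{y(A)}$, noting that $q\le p$. Write $W'$ for values after the step. We need $W'(A)\ge Z(y(A)-1)$.

If $G-p\ge(r-1)q$, then the new average of $j$ is at least $q$. Applying (4) to $A\setminus\{j\}$ gives
$$W'(A)\ge Z\big(y(A)-r+1\big)+(r-2)q\ge Z\big(y(A)-1\big).$$

Otherwise, integrality gives $G\le p+(r-1)q-1$, that is, $\lambda\le q+(p-q-1)/r$. Thus $\lambda<q$ if $p=q$, and $\lambda\le(q+p-1)/2$ if $p>q$. In both cases $\lambda\le p$. Using (3) in the second case, we also have
$$z_{y(A)}+\cdots+z_{y-1}\ge\big(y-y(A)\big)\lambda . \tag{5}$$
The step lowers $W(B)$ by at most
$$(r-1)\lambda-(r-2)\frac{r\lambda-p}{r-1}=\frac{\lambda+(r-2)p}{r-1}\le p .$$
So $W'(B)\ge Z(y)-p=Z(y-1)$. Every column in $B\setminus A$ has average at most $\lambda$. By (5),
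$$W'(A)\ge Z(y-1)-\big(y-y(A)\big)\lambda\ge Z\big(y(A)-1\big).$$

*Last cells.* A step that fills a last cell does not affect (4). Its column has remaining gap at least $z_1=\lfloor M/n\rfloor\le M-1$. There were originally $n(z_1+1)>M$ scores of size at most $z_1$. If an ordinary step has taken one of them, then every unassigned score is at most $z_1$. If not, they have gone only to last cells, so at most $M-1$ have been used. Either way, some unassigned score fits. □

**Theorem 3.** *On every election, $\mathrm{AF}\le\mathrm{OPT}+1$.*

**Proof:** We may assume $\mathrm{OPT}\ge1$. Let $n=\mathrm{OPT}+1$. With $n-1$ manipulators, any $k$ gaps sum to at least $(n-1)k(k-1)/2$. The extra manipulator adds $M$ to every gap, so Lemma 3 applies. □

The extra manipulator may be needed even when Reverse does without it. Recall that Reverse builds one vote at a time, ranking $d$ first and the rivals in increasing order of their current scores.

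**Theorem 4.** *There is an election with 8 candidates and 3 non-manipulators on which Reverse uses the optimal 3 manipulators and Average Fit uses 4.*

**Proof:** Take two votes $1>2>\cdots>7>d$ and one vote $7>6>\cdots>1>d$. The rivals have scores $\langle15,14,\ldots,9\rangle$ and $d$ has score $0$. Two manipulators give $d$ only 14 points. The first vote of Reverse brings every rival to 15. Its next two votes bring all eight candidates to 21.

Now run Average Fit with $n=3$, so the gaps are $\langle6,7,\ldots,12\rangle$. The 6s go to columns 7, 6 and 5. The 5s go to columns 4 and 7 in either order, and then to column 3. Two 4s go to columns 6 and 2. The pairs $(G_j,r_j)$ are now
$$(6,3),\ (3,2),\ (3,2),\ (4,2),\ (4,2),\ (1,1),\ (1,1).$$
Columns 1, 4 and 5 next receive $4,3,3$ in some order.

If column 1 receives the 4, then columns 2 and 3 receive a 3 and a 2. Two 2s remain, but $G_1=2$ and every other remaining gap is at most 1.

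If column 1 receives a 3, then columns 1, 2 and 3 receive $3,2,2$ in some order. One 2 remains, but every remaining gap is at most 1.

In both cases Average Fit fails. By Theorem 3, $\mathrm{AF}=4$. □

## Random elections

We next show that, for a fixed number of candidates and a large coalition, Average Fit can be suboptimal only when two of the lower bounds $n_k$ nearly tie for the maximum.

**Theorem 5.** *For every $m$ and $0<\varepsilon\le1/2$, there is an $n_0$ with the following property. If an election with $m$ candidates has an index $k$ such that $n_k\ge n_0$ and $n_i\le(1-\varepsilon)n_k$ for all $i\ne k$, then $\mathrm{AF}=\mathrm{OPT}=\lceil n^*\rceil$.*

**Proof:** It suffices to show that Average Fit succeeds with $n=\lceil n_k\rceil$. Throughout, $n$ is large in terms of $m$ and $\varepsilon$. We have $0\le\sigma_k\le M^2$, and $\sigma_i\ge\varepsilon n$ for every other $i\ge1$. Put $\sigma_0=0$. For $j\le k$,
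$$g(j)\le g(k)=n(k-1)+\sigma_k-\sigma_{k-1}<nk . \tag{6}$$

*Columns $k+1$ to $M$.* If $k<M$, form a smaller instance from these columns and the scores $k,\ldots,M-1$. Subtract $k$ from each score and $nk$ from each gap. The $i$ smallest gaps then sum to
$$\frac{ni(i-1)}2+\sigma_{k+i}-\sigma_k\ \ge\ \frac{ni(i-1)}2+M^2 .$$
So Lemma 3 applies to the smaller instance.

By induction on the steps, the actual run begins by copying a run on the smaller instance, with $k$ added to each score and each average. Indeed, these averages stay at least $k$, so by (6) no column $j\le k$ is chosen in the meantime. An ordinary step takes the largest score in both runs. At a last cell, the remaining gap and the scores are shifted by the same amount. Thus columns $k+1,\ldots,M$ are filled successfully with the scores $k,\ldots,M-1$.

*Columns $1$ to $k$.* If $k=1$, only zeros remain and we are done. Let $k\ge2$. For $v=k-1,\ldots,1$, *phase* $v$ is the period in which the largest unassigned score is $v$. We claim that there are constants $c_v>0$, depending only on $m$, $k$ and $\varepsilon$, such that at the start of phase $v$ all copies of $0,\ldots,v$ are unassigned and
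$$G_j\ge0,\qquad vr_j-G_j\ge c_vn\qquad\text{for all }j\le k . \tag{7}$$
By (6), this holds for $v=k-1$ with $c_v=\varepsilon/2$.

Assigning $v$ does not change $vr_j-G_j$. Whilst (7) holds, every $r_j$ is at least $c_vn/M$. The total remaining gap of columns $1,\ldots,k$ exceeds the sum of the unassigned scores by $\sigma_k\ge0$. So the chosen column has average at least the mean unassigned score. This mean is at least $1/2$ if $v\ge2$, and positive if $v=1$. In both cases the chosen column has $G_j\ge v$. Hence every step of the phase assigns $v$, and (7) persists.

Consider the end of a phase $v\ge2$, and let $\lambda$ be the largest average. By (7), every score assigned to these columns exceeded the average of its column, so averages have never increased. Each non-empty column thus had average at least $\lambda$ when it was last chosen. It now has $G_j\ge r_j\lambda-M$.

Suppose $t$ columns are still empty. Their gaps sum to at least $nt(t-1)/2+\sigma_t$. The other columns have $n(v-t)>0$ empty cells in all, so $t\le v-1$. The total remaining gap is $nv(v-1)/2+\sigma_k$. It follows that
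$$\lambda\le\frac{v+t-1}2+\frac{2M^2-\sigma_t}{n(v-t)} .$$
If $t\ge1$, then $\sigma_t\ge\varepsilon n$. If $t=0$, then the first term is at most $v-3/2$. Either way, $\lambda\le v-1-\varepsilon/(2M)$ for large $n$. Hence
$$(v-1)r_j-G_j\ge\frac{\varepsilon r_j}{2M}\ge\frac{\varepsilon c_v}{2M^2}\,n ,$$
which proves the claim for $v-1$.

After phase 1, only zeros remain and no remaining gap is negative. □

In a *uniform* election, votes are independent and uniformly random. In an *urn* election, the urn initially holds one copy of each vote, and each vote drawn is returned with $b\ge1$ further copies.

**Theorem 6.** *Fix $m$, and in the urn model also fix $b$. In uniform or urn elections with $N$ non-manipulators, the probability that $\mathrm{AF}=\mathrm{OPT}$ for every choice of $d$ tends to 1 as $N\to\infty$.*

**Proof:** By a union bound, we may fix $d$. Consider the vector of leads $s(j)-s(d)$, before the rivals are sorted. The lead vectors of single votes affinely span $\mathbb R^M$, as can be seen by swapping adjacent candidates.

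In the uniform model, the lead vector divided by $\sqrt N$ therefore converges in distribution to a non-degenerate Gaussian. In the urn model, the vote frequencies converge to a Dirichlet distribution, so the lead vector divided by $N$ converges to a full-dimensional linear image of it. Both limits have a density.

Each $n_k$ is a continuous, positively homogeneous function of the leads. For a fixed order of the rivals, the $n_k$ are distinct linear functions. So under either limit, almost surely, either all leads are negative, or $n^*>0$ and the $n_k$ are distinct.

Let $U_\varepsilon$ be the open set where either all leads are negative, or some $k$ has $n_k>\varepsilon$ and $n_i<(1-\varepsilon)n_k$ for all $i\ne k$. Under either limit, its probability $\pi_\varepsilon$ tends to 1 as $\varepsilon\to0$. As $U_\varepsilon$ is open, the scaled lead vector lies in it with probability at least $\pi_\varepsilon-o(1)$. When it does and $N$ is large, either $d$ already wins or Theorem 5 applies. □

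## Related problems

Largest Fit is a form of the longest processing time rule with a cardinality constraint. Kellerer and Woeginger (1993) analysed that rule for the makespan with three arbitrary jobs per machine. Our objective differs, since adding a manipulator changes the capacities, the cardinality bound and the jobs at once.

Xia, Conitzer, and Procaccia (2010) reduced manipulation of general scoring rules to preemptive scheduling, at a cost of up to $m-2$ extra voters. From that viewpoint, Average Fit resembles a discrete form of the level algorithm of Horvath, Lam, and Sethi (1977). Preserving subset inequalities under a greedy step, as in (4), is similar in spirit to the work of Brualdi and Shen (2001) on tournament scores. Guo, Hu, and Zhang (2026) apply inequalities like $\sigma_k\ge0$ to multiwinner manipulation.

Keller, Hassidim, and Hazon (2017) approximate the score of the strongest rival rather than the size of the coalition. Pritchard and Wilson (2009) find the limiting distribution of the smallest manipulating coalition under uniform votes, when existing voters change their ballots. The passage to the limit in Theorem 6 is of the same standard kind. It is Theorem 5 that gives exact optimality.

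## Conclusions

We have shown that, with many candidates and a large optimal coalition, Largest Fit uses about 11.3% too many manipulators in the worst case, and that a unanimous electorate attains this. Average Fit wastes at most one manipulator. For a fixed number of candidates, it wastes none on almost all large uniform or urn elections.

Two questions remain. Our bounds on the asymptotic ratio of Largest Fit differ by $O(1/m)$, so its exact value for a given $m$ is open. We also do not know whether Theorem 6 holds when $m$ grows with the number of voters.

## Appendix: Constructing the extremal timetable

For $1.05\le\omega\le1.06$ and $0\le\beta\le1/4$, let
$$\psi(\omega,\beta)=\frac\beta\omega+\cos(\omega+\beta)+\cos\beta+\frac\beta2\sin\beta .$$

**Lemma 4.** *There is a unique $\omega\in[1.05,1.06]$ with $\max_{0\le\beta\le1/4}\psi(\omega,\beta)=3/2$. With $\rho=\omega^2$ and $\theta=1/\rho$, there is a continuous decreasing function $Q$ satisfying (1) and (2).*

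Numerically, $\omega=1.05509\ldots$ and $\rho=1.1132\ldots$.

**Proof:** Let $h(x)=\sin x-x\cos x$ for $x\ge0$, and $h(x)=0$ for $x<0$. Then
$$\partial_\beta\psi=\frac1\omega-\sin(\omega+\beta)-\frac{h(\beta)}2 .$$
Since $\omega+\beta<\pi/2$, the function $\psi$ is strictly concave in $\beta$ and strictly decreasing in $\omega$. Its maximum over $\beta$ is interior, because $1.06\sin1.06<1<1.05\sin1.3$.

Direct evaluation gives $\psi(1.05,0.2)>1.505$, $\psi(1.06,0.17)<1.495$ and $|\partial_\beta\psi(1.06,0.17)|<0.001$. So the maximum exceeds $3/2$ at $\omega=1.05$ and, by concavity, is below $3/2$ at $\omega=1.06$. Hence $\omega$ exists and is unique.

Let $\beta$ be its maximizer and put $w=1+\beta/\omega<5/4$. Define
$$H(t)=\omega\sin\omega t+\frac\omega2\,h\big(\omega(t-1)\big)\qquad(0\le t\le w).$$
This function is strictly increasing, and $H(0)=0$. The condition $\partial_\beta\psi=0$ says that $H(w)=1$. Extended by 0 on the left and by 1 on the right, $H$ is the distribution function of a random variable $Y\in[0,w]$. Integrating gives
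$$\mathbb E Y=w-\int_0^wH(t)\,dt=\psi(\omega,\beta)-1=\tfrac12 .$$

Differentiating gives $\theta H'(0)=1$ and $\theta H''(t)=H(t-1)-H(t)$ on $[0,w]$. Hence, on this interval,
$$\theta H'(t)=1-\int_{t-1}^tH(t')\,dt'=\mathbb E\,\Phi'(Y-t). \tag{8}$$
Since $\mathbb E\,\Phi(Y)=\mathbb E Y+1/2=1$, integrating (8) gives
$$\mathbb E\,\Phi(Y-t)=1-\theta H(t)\qquad(0\le t\le w).$$

Define $Q(x)\in[0,w]$ by $H(Q(x))=1-x$. If $x$ is uniform on $[0,1]$, then $Q(x)$ is distributed as $Y$. This proves (1) and the first part of (2). Finally, $H'$ is non-increasing on $[0,w]$ by (8). So $H(t)\ge t/w$ there, which gives $Q(x)\le w(1-x)\le\frac54(1-x)$. □
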